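# Stationary Low-Distortion Parameterizations of Regular Disk Meshes Are Globally Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

We study free-boundary parameterization of triangle meshes with disk topology, for a class of nonconvex energies that includes As-Rigid-As-Possible (ARAP) and symmetric Dirichlet. The meshes are regular: all angles are at least $\alpha$, and the angles at each vertex sum to at most $3\pi$.

We prove that there is a threshold $\delta>0$, depending only on $\alpha$ and the energy, such that any stationary point with distortion at most $\delta$ on every triangle is the global minimizer, unique up to rigid motion. The threshold is independent of the number of triangles, their grading and the shape of the surface. No such threshold exists for annuli or with positional constraints.

At such a minimizer we bound the condition number that governs the Accelerated Quadratic Proxy (AQP) method by a weighted Poincaré constant of the surface. The bound is sharp up to constants if the surface has an injective parameterization with distortion at most $\delta$. We also give a co-rotated variant of AQP that uses two prefactored sparse matrices. For ARAP and symmetric Dirichlet, when a stationary point below the threshold exists, it converges to the global minimizer from every injective initialization below the threshold, at a linear rate independent of mesh size and shape.

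**Keywords:** parameterization, global optimality, preconditioning, acceleration, geometric rigidity, self-stress

## 1 Introduction

A surface is usually flattened by running a local solver on a nonconvex distortion energy. Two questions then arise: whether the result is the best one, and how many iterations are needed to reach it.

Kovalsky, Galun and Lipman [2016] reported evidence on both. Their AQP method and an L-BFGS solver returned practically the same parameterizations, and the iteration count of AQP barely changed under refinement. Their analysis is local. It gives a rate in terms of $\kappa(Q)$, the condition number of the Hessian relative to the Laplacian, and they left bounding $\kappa(Q)$ open.

One obstacle is that a long or thin shape can bend a great deal with very little distortion. Two low-distortion maps can therefore be far apart, and a small compressive stress might make the shape buckle. Perturbation arguments exclude buckling only when the distortion is below the reciprocal of the rigidity constant of the whole domain. For a strip of aspect ratio $L$, this is of order $L^{-2}$.

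We show that this dependence on shape disappears for a disk with a free boundary. For regular disk meshes, and a small threshold $\delta$ depending only on the minimal angle and the energy, we prove three results.

1. **Global optimality (Theorem 1).** A stationary point with distortion at most $\delta$ is the unique global minimizer up to rigid motion. The competitors are unrestricted.
2. **Conditioning (Theorem 2).** At such a point $\kappa(Q)\le C(1+\mathcal K(M))$, where $\mathcal K(M)$ depends on the surface but not on its triangulation. The reverse bound holds if some injective parameterization has distortion at most $\delta$.
3. **Convergence (Theorem 3).** Suppose that such a stationary point exists, and that the energy agrees with ARAP to second order, as rescaled symmetric Dirichlet does. From any injective initialization with distortion at most $\delta$, Algorithm 1 reaches mean-square strain error $\varepsilon$ with $O(\log(1/\varepsilon))$ back-substitutions.

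Two observations drive the proofs. First, the stress at a stationary point splits into pieces that are each in equilibrium and each confined to a round patch. The pieces exceed the maximal stress by at most a constant factor, and a round patch cannot buckle under a small stress. Second, once the average rotation of each patch is factored out, the problem becomes a small perturbation of a well-conditioned convex one.

## 2 Approach

Let $M$ be an oriented surface homeomorphic to a closed disk and made of finitely many Euclidean triangles. We call $M$ *$\alpha$-regular* if all angles are at least $\alpha$ and the angle sum at each vertex is at most $3\pi$. A *parameterization* is a continuous piecewise affine map $u:M\to\mathbb R^2\cong\mathbb C$. We minimize

$$f(u)=\sum_T|T|\,W(du_T)\tag{1}$$

without constraints. Write $\operatorname{dist}F$ for the Frobenius distance from $F$ to $SO(2)$. The *distortion* of $u$ is $\max_T\operatorname{dist}du_T$. We compare two parameterizations by their strain error

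$$\mathcal E(v,u)=\sum_T|T|\min_{R\in SO(2)}|dv_T-R\,du_T|^2 .$$

Throughout, $W:\mathbb R^{2\times2}\to[0,\infty]$ satisfies

**(W1)** $W(RFR')=W(F)$ for rotations $R,R'$; $W$ vanishes on $SO(2)$ and is smooth near it; and $W(F)\ge c_0\operatorname{dist}^2F$ for some $c_0>0$.

For the algorithm we also require

**(W2)** $W(F)=\frac12\operatorname{dist}^2F+O(\operatorname{dist}^3F)$ near $SO(2)$.

ARAP and rescaled symmetric Dirichlet satisfy both (Appendix A). The constants $c,C$ and those in $\lesssim$ and $\asymp$ depend only on $\alpha$ and $W$. The threshold $\delta$ is chosen last, small in terms of these constants. Unmarked norms $\|\cdot\|$ are $L^2$ norms.

**Flat reference.** Let $u$ have distortion at most $\delta$, and let $\Omega$ be $M$ with the metric pulled back by $u$. Interior angle sums of $\Omega$ are positive multiples of $2\pi$ below $4\pi$. Hence $\Omega$ is flat, although its image may overlap itself. We use $u$ as the coordinate on $\Omega$. Then $\nabla u=I$, edges $e$ are plane vectors, and

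$$f(v)=\int_\Omega W_T(\nabla v),\qquad W_T(X)=\frac{W(X\,du_T)}{\det du_T},\qquad \mathcal E(v,u)\asymp\int_\Omega\operatorname{dist}^2\nabla v .$$

Let $d$ be the intrinsic distance to $\partial\Omega$. An intrinsic ball $B(x,r)$ with $r<d(x)$ is a Euclidean disk, because $u\circ\exp_x$ is a rigid motion on it.

Let $h$ be the piecewise affine function whose value at a vertex is the length of the longest incident edge. Put $D=d+h$. Both $h$ and $D$ are $C$-Lipschitz, and each varies by a bounded factor over triangles sharing a vertex. Their values at the midpoint of $e$ are $h_e$ and $D_e$.

**Patches.** Take a Whitney family of disks $B_j=B(x_j,r_j)$ with $r_j=d(x_j)/10$, such that the $\frac13B_j$ cover the interior and the $2B_j$ have bounded overlap. Take a smooth partition of unity $\chi_j$, supported in $\frac12B_j$, with $|\nabla^k\chi_j|\lesssim r_j^{-k}$ for $k\le2$.

Call $j$ *active* if $\frac12B_j$ contains an interior vertex or the barycenter $x_T$ of a triangle. Sums over $j$ run over the finitely many active indices unless stated otherwise. The *patch* $P_j$ consists of all triangles that share a vertex with a triangle meeting $B_j$.

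For a piecewise constant $g$, let $g_j$ be its mean on $P_j$, and let $o_j(g)$ be the root mean square of $g-g_j$ there. Define

$$[g]^2=\sum_j|P_j|\,o_j(g)^2,\qquad(\mathcal Ag)_T=\sum_j\chi_j(x_T)\,g_j .$$

**Curl.** Orient each interior edge $e$, with triangle $T_+$ on its left and $T_-$ on its right. Write $\Delta_eg=g_+-g_-$. For a piecewise constant matrix field $X$, set

$$(\operatorname{curl}X)_e=(X_+-X_-)e .$$

Since $\Omega$ is a disk, the kernel of $\operatorname{curl}$ consists of the gradients of parameterizations. Let $\operatorname{curl}^*$ be the adjoint for the $L^2$ product on fields and the Euclidean product on edge data. It is injective by Lemma 2, so $\operatorname{curl}^+=\operatorname{curl}^*(\operatorname{curl}\operatorname{curl}^*)^{-1}$ is the minimum-norm right inverse of $\operatorname{curl}$.

**Co-rotated coordinates.** Let $R_\theta$ be rotation by $\theta$, and $J=R_{\pi/2}$. Write a matrix as $Xz=az+b\bar z$ and put $\omega(X)=\operatorname{Im}a$, so that $X=\operatorname{sym}X+\omega(X)J$. To a piecewise constant field $V$ we associate

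$$\theta=\mathcal A\,\omega(V),\qquad\Pi V=V-\theta J,\qquad X=I+\Pi V.\tag{2}$$

The field $V$ represents the candidate differential $R_\theta X$. This is a gradient exactly when

$$\operatorname{curl}V+N(\Delta\theta,X)=0,\qquad N_e(\Delta,X)=(R_{\Delta_e}-I)X_+e-\Delta_eJe.\tag{3}$$

The derivative of $N$ under a variation $(\varphi,G)$ of $(\theta,X)$ is

$$N'_e(\Delta,X)[\varphi,G]=(R_{\Delta_e}-I)G_+e+(\Delta_e\varphi)\,J(R_{\Delta_e}X_+-I)e .$$

**Splitting the energy.** The ARAP density is $(|a|-1)^2+|b|^2$. We use its $C^{1,1}$ modification

$$\hat W(X)=\gamma(|a|)+|b|^2,\qquad\gamma(t)=\begin{cases}(t-1)^2,&t\ge\frac34,\\ \frac14-\frac13t^2,&t\le\frac34.\end{cases}$$

For a small constant $\eta$, let

$$\mathcal G(V)=\int_\Omega\hat W(I+\Pi V)+\sum_j\Big(\|\Pi V\|_{L^2(P_j)}-\eta|P_j|^{1/2}\Big)_+^2 .$$

Put $\rho=\sqrt\delta$ and $\zeta(t)=\min\{1,(2-t)_+\}$. The rest of the energy enters through the truncated derivative

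$$\Gamma_T(X)=\zeta(\rho^{-1}\operatorname{dist}X)\,(W_T-\hat W)'(X),$$

which is zero where $\operatorname{dist}X\ge2\rho$. Given multipliers $\lambda_e\in\mathbb R^2$ on the interior edges, define the linear functional

$$\ell_{\lambda,\Delta,X}(\varphi,G)=\langle\lambda,N'(\Delta,X)[\varphi,G]\rangle-\langle\Gamma(X),G\rangle .$$

---

**Algorithm 1: Co-rotated AQP**

**Data:** an injective $u_0$ with distortion at most $\delta$, which defines $\Omega$; constants $\eta,\rho,m$.

Set $Z=0$, $w=0$, $\lambda=0$. Repeat:

1. *Clipping.* Compute $\theta,X$ from $V=Z+\nabla w$ by (2). Let $\bar\Delta_e$ be the projection of $\Delta_e\theta$ onto $[-\rho h_e/D_e,\ \rho h_e/D_e]$. Let $\bar\lambda_e$ be the projection of $\lambda_e$ onto the disk of radius $\rho D_e$ about $0$. Put $\ell=\ell_{\bar\lambda,\bar\Delta,X}$.
2. *Compatibility.* Set $Z\leftarrow-\operatorname{curl}^+N(\bar\Delta,X)$.
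3. *Proxy minimization.* Starting at $w$, update $w$ by $m$ AQP steps on
$$w\mapsto\mathcal G(Z+\nabla w)-\ell(\mathcal A\omega(\nabla w),\Pi\nabla w).$$
4. *Multipliers.* Update $\lambda$ so that, for all $G$ in the range of $\operatorname{curl}^*$,
$$\langle\operatorname{curl}^*\lambda,G\rangle=\langle\hat W'(I+\Pi(Z+\nabla w)),G\rangle-\ell(0,G).$$

**Output** after $k$ rounds: recompute $\theta,X$ and return $u_k$ with $\nabla u_k=(\mathrm{Id}-\operatorname{curl}^+\operatorname{curl})(R_\theta X)$.

---

**Acceleration and cost.** In step 3, $w$ is a piecewise affine displacement, taken modulo infinitesimal rigid motions. The quadratic proxy is $\frac12\|\operatorname{sym}\nabla w\|^2$. The step size is $1/L_0$ and the momentum is $(1-\sqrt{\mu_0/L_0})/(1+\sqrt{\mu_0/L_0})$, with $\mu_0,L_0$ from Lemma 4.

Only two sparse matrices are factored: the proxy and the edge-based Laplacian $\operatorname{curl}\operatorname{curl}^*$. After preprocessing, a round costs $m+O(1)$ back-substitutions, plus work linear in the mesh size.

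## 3 Related work

**Geometric optimization.** ARAP is commonly minimized by the local-global method [Liu et al. 2008], and Smith and Schaefer [2015] minimized symmetric Dirichlet with a barrier-aware line search. AQP was followed by reweighted proxies [Rabinovich et al. 2017], blended quasi-Newton updates [Zhu et al. 2018] and Anderson acceleration [Peng et al. 2018].

Our proxy is the Killing operator used by Claici et al. [2017], except that we assemble it only once. The coordinates (2) are a patch-averaged form of rotation-strain coordinates [Huang et al. 2011].

*Guarantees.* Stein et al. [2022] prove that a splitting scheme converges to a stationary point, under conditions on its iterates. Park et al. [2021] prove mesh-independent rates for preconditioned accelerated descent on strongly convex objectives. Neither result gives global optimality for (1).

**Elasticity.** John [1972] proved uniqueness of small-strain equilibria with prescribed boundary displacement. Zhang [1991] showed, under suitable hypotheses, that small-data equilibria minimize the energy. Spector and Spector [2019] treated mixed boundary conditions using the rigidity estimate of Friesecke, James and Müller [2002]. In these works the smallness conditions are allowed to depend on the body.

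The closest shape-independent result is due to Pinkall and Tervooren [2017]. For a family of continuum energies containing ARAP, they show that stable free-boundary critical points on a simply connected *flat* domain are rigid motions. Theorem 1 concerns curved surfaces, whose minimizers carry stress. It applies to the discrete problem and assumes small distortion in place of stability. We know of no earlier result of this kind with a threshold uniform in mesh and shape.

**Stresses and inequalities.** The correspondence between self-stresses and polyhedral lifts goes back to Maxwell [1864], and the stress form used below is standard in rigidity theory [Connelly 1982]. In the continuum, Korn's inequality is known to be closely tied to the Friedrichs and improved Poincaré inequalities [Jiang and Kauranen 2017; Zsuppán 2017]. Theorem 2 carries this connection to the Hessian at a stressed discrete minimizer.

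## 4 Algorithm analysis

We first show that the target of the algorithm is the global minimizer, and then study conditioning and convergence. In this section $M$ is an $\alpha$-regular disk. Proofs not given here are in Appendices B and C.

**Lemma 1.** *On $P_j$ we have $D\asymp r_j$. Moreover $|P_j|\asymp r_j^2$, and each triangle lies in a bounded number of patches. For every parameterization $v$ there are rotations $O_j$ with*

$$\int_{P_j}|\nabla v-O_j|^2\lesssim\int_{P_j\cup2B_j}\operatorname{dist}^2\nabla v.\tag{4}$$

*For piecewise constant $g$ and piecewise affine $w$,*

$$\frac{D_e}{h_e}|\Delta_e\mathcal Ag|\lesssim\sum_{j:\,T_+\subset P_j}o_j(g),\tag{5}$$

$$\|g-\mathcal Ag\|\le[g]\lesssim\|g\|,\qquad[\omega(\nabla w)]+\|\Pi\nabla w\|\lesssim\|\operatorname{sym}\nabla w\|.\tag{6}$$

Suppose that a piecewise constant $\nu$ has root mean square at most $\nu_0$ on every patch. Squaring (5) and summing gives

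$$\sum_eD_e^2\,|\Delta_e\mathcal Ag|^2\,\nu_+^2\lesssim\nu_0^2\,[g]^2.\tag{7}$$

**Lemma 2.** *We have $|\lambda_e|\lesssim D_e\|\operatorname{curl}^*\lambda\|_\infty$. If $M$ has an injective parameterization with distortion at most $\delta$, then for all edge data $\lambda$ and $N$,*

$$\sum_e\frac{h_e^2}{D_e^2}|\lambda_e|^2\lesssim\|\operatorname{curl}^*\lambda\|^2,\qquad\|\operatorname{curl}^+N\|^2\lesssim\sum_e\frac{D_e^2}{h_e^2}|N_e|^2.\tag{8}$$

### 4.1 Global optimality

A *self-stress* on $\Omega$ assigns a weight $s_e$ to every edge, including boundary edges, so that $\sum_ks_{ik}(u_k-u_i)=0$ at every vertex $i$. Its stress form is

$$S_s(v)=\sum_{e=ik}s_e|v_i-v_k|^2 .$$

The next estimate is the central one. Its constant does not depend on the shape of $\Omega$.

**Lemma 3.** *For every self-stress $s$ and every parameterization $v$,*

$$|S_s(v)|\lesssim\max_e|s_e|\int_\Omega\operatorname{dist}^2\nabla v .$$

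**Theorem 1.** *Let $W$ satisfy (W1). There are $\delta,c>0$, depending only on $\alpha$ and $W$, with the following property. If $M$ is an $\alpha$-regular disk and $u_*$ is a stationary point of (1) with distortion at most $\delta$, then*

$$f(v)-f(u_*)\ge c\,\mathcal E(v,u_*)\qquad\text{for every parameterization }v .$$

*In particular, $u_*$ is the unique global minimizer up to rotation and translation.*

*Proof.* Let $u_*$ define $\Omega$. Appendix A gives symmetric matrices $\sigma_T=O(\delta)$ such that

$$W_T(X)=W_T(I)+\sigma_T:(X^TX-I)+\beta_T(X).\tag{9}$$

Here $\beta_T(X)\gtrsim\operatorname{dist}^2X$ for all $X$, and $\beta_T(X)\lesssim\operatorname{dist}^2X$ in a fixed neighborhood of $SO(2)$.

The matrices $e\otimes e/|T|$, for the three edges of a triangle $T$ of $\Omega$, form a uniformly conditioned basis of the symmetric matrices. Expand each $\sigma_T$ in this basis, and add up the coefficients belonging to each edge. This gives weights $s_e=O(\delta)$ with

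$$f(v)-f(u_*)=S_s(v)-S_s(u_*)+\int_\Omega\beta_T(\nabla v).\tag{10}$$

The integral vanishes to second order at $u_*$. Stationarity therefore says exactly that $s$ is a self-stress, and then $S_s(u_*)=0$ by homogeneity. Lemma 3 gives

$$f(v)-f(u_*)\ge(c-C\delta)\int_\Omega\operatorname{dist}^2\nabla v .$$

If this integral vanishes, each $\nabla v_T$ is a rotation. Adjacent rotations agree on their common edge, so they are all equal. □

The same identity shows that

$$f(v)-f(u_*)\asymp\mathcal E(v,u_*)\tag{11}$$

whenever all $\nabla v_T$ lie in that fixed neighborhood of $SO(2)$. For ARAP, (11) holds for every $v$.

### 4.2 The Laplacian proxy

Let $H$ be the Dirichlet form of $M$, and let $Q=H^{-1}\nabla^2f(u_*)$ act on parameterizations modulo translations. Global rotation contributes one zero eigenvalue. We define $\kappa(Q)$ as the ratio of the extreme positive eigenvalues. This is the condition number of Kovalsky et al. [2016] when their constraints remove the translations and the $H$-orthogonal component along the rotation.

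Define the improved Poincaré constant

$$\mathcal K(M)=\sup_g\frac{\min_{t\in\mathbb R}\int_M(g-t)^2}{\int_Md_M^2\,|\nabla g|^2}.$$

Here $d_M$ is the distance to $\partial M$, and $g$ ranges over bounded, nonconstant, locally Lipschitz functions on the interior. The definition does not involve the triangulation.

**Theorem 2.** *Under the hypotheses of Theorem 1, $\kappa(Q)\lesssim1+\mathcal K(M)$. If in addition $M$ has an injective parameterization with distortion at most $\delta$, then*

$$\kappa(Q)\asymp1+\mathcal K(M).$$

In this regime, the local rate $1-\kappa(Q)^{-1/2}$ derived for AQP is controlled by shape alone. A strip of aspect ratio $L$ has $\mathcal K\gtrsim L^2$, as the longitudinal coordinate shows. The Laplacian thus removes the dependence on resolution but leaves a dependence on shape.

### 4.3 The co-rotated proxy

Assume now (W1) and (W2). Let $\Omega$ be defined by an injective $u_0$ with distortion at most $\delta$, and let $u_*$ be a stationary point with distortion at most $\delta$.

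**Lemma 4.** *There are $\eta,\mu_0,L_0>0$, depending only on $\alpha$, such that for every $Z$ the function $w\mapsto\mathcal G(Z+\nabla w)$ is globally $\mu_0$-strongly convex and $L_0$-smooth in the norm $\|\operatorname{sym}\nabla w\|$.*

**Lemma 5.** *There are $V^*=Z^*+\nabla w^*$ and $\lambda^*$ with the following properties, where $\theta^*,X^*$ are given by (2), $\Delta^*=\Delta\theta^*$ and $\ell^*=\ell_{\lambda^*,\Delta^*,X^*}$.*

1. *$\nabla u_*=R_{\theta^*}X^*$ and $Z^*=-\operatorname{curl}^+N(\Delta^*,X^*)$.*
2. *$|\Delta_e^*|\lesssim\delta h_e/D_e$ and $|\lambda_e^*|\lesssim\delta D_e$. On each patch, $X^*-I$ has root mean square $O(\delta)$.*
3. *$\|Z^*\|+\|\operatorname{sym}\nabla w^*\|+\|\operatorname{curl}^*\lambda^*\|\lesssim\delta|\Omega|^{1/2}$.*
4. *For all piecewise constant $\varphi,G$,*

$$\langle\hat W'(X^*),G\rangle-\ell^*(\varphi,G)=\langle\lambda^*,\operatorname{curl}(G+\varphi J)\rangle.\tag{12}$$

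Measure the error after $k$ rounds by

$$\varepsilon_k=\|Z-Z^*\|+\|\operatorname{sym}\nabla(w-w^*)\|+\|\operatorname{curl}^*(\lambda-\lambda^*)\| .$$

**Lemma 6.** *If $m\ge C\log(1/\rho)$, then $\varepsilon_{k+1}\lesssim\rho\,\varepsilon_k$, whatever the current state. Moreover $\mathcal E(u_k,u_*)\lesssim\varepsilon_k^2$.*

**Theorem 3.** *Let $W$ satisfy (W1) and (W2). There are $\delta,\eta,m,C$, depending only on $\alpha$ and $W$, with the following property. Let $M$ be an $\alpha$-regular disk on which (1) has a stationary point $u_*$ with distortion at most $\delta$. Then $u_*$ is the global minimizer, and from every injective $u_0$ with distortion at most $\delta$, Algorithm 1 gives*

$$\mathcal E(u_k,u_*)\le C\,4^{-k}|M|.$$

*For ARAP, also $f(u_k)-\min f\le C4^{-k}|M|$ for all $k$. For general $W$, this energy bound holds and $u_k$ has no flipped triangle once $k\ge C+\log_4(|M|/\min_T|T|)$.*

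*Proof.* Fix $\delta$ so small that the factor in Lemma 6 is at most $\frac12$, and then fix $m$. Lemma 5 bounds $\varepsilon_0$, which gives the first estimate. For $k$ as in the last sentence, this estimate puts every $du_k\,du_*^{-1}$ in the neighborhood where (11) applies. □

The initialization need not be close to the solution in vertex positions. On a long shape, the two may differ by many full turns of bending.

## 5 Evaluation

We test the hypotheses on analytic examples. Throughout this section, $W$ is ARAP or symmetric Dirichlet.

### 5.1 The regime is nonempty at every resolution

Fix a planar mesh $\Omega$ of any size and topology, with edge lengths in $[1,2]$ and angles at least $2\alpha$. We claim that every self-stress $s$ with $\epsilon=\max|s_e|\le c$ is the stress of a stationary point with distortion $O(\epsilon)$ on some regular mesh.

Let $y_0$ list the squared edge lengths of $\Omega$, and let $M_t$ be the intrinsic mesh with squared lengths $t$. Write $F(t,y)$ for the energy of an orientation-preserving map from $M_t$ whose image has squared lengths $y$. The weights in (10) are $s(t)=\partial_yF(t,y_0)$.

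Since $\partial_yF(t,t)=0$, we have $s(y_0)=0$ and $s'(y_0)=-\partial_y^2F(y_0,y_0)$. The matrix $\partial_y^2F(y_0,y_0)$ has spectrum in $[c,C]$, and couples only edges of a common triangle. By a Neumann series, the entries of its inverse decay exponentially with distance. Balls in $\Omega$ contain at most quadratically many edges, so the inverse is bounded in the maximum norm. The second derivative of $s(t)$ is also bounded in that norm.

The inverse function theorem now solves $s(t)=s$ with $\|t-y_0\|_\infty\lesssim\epsilon$. The natural map $M_t\to\Omega$ is the required stationary point.

### 5.2 The role of the hypotheses

**Topology.** Triangulate the unit grid on $[0,L]\times[0,3]$ and remove $(1,L-1)\times(1,2)$. On the horizontal edges between $x=1$ and $x=L-1$, put weights $-\epsilon,2\epsilon,-\epsilon,0$ at heights $0,1,2,3$.

These weights exert no net force or torque on either end column. Each column is infinitesimally rigid, so the weights extend to a self-stress of size $O(\epsilon)$, uniformly in $L$. Section 5.1 realizes this stress at a stationary point on an annulus.

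Let $\phi(x)=L\phi_0(x/L)$, where $\phi_0$ is a smooth bump supported in $(\frac14,\frac34)$. Displace the vertices at heights $2$ and $3$ by $w=(-(y-2)\phi'(x),\phi(x))$, and keep the others fixed. Then $\operatorname{sym}\nabla w=O(1/L)$. By (10), the second variation is

$$2S_s(w)+O(\|\operatorname{sym}\nabla w\|^2)\le-c\epsilon L+C/L,$$

which is negative for large $L$. On annuli, stationary points of arbitrarily small distortion can therefore fail to be even local minimizers.

**Positional constraints.** Pin both ends of a grid strip $[0,L]\times[0,1]$ according to $u=((1-\epsilon)x,y)$. Both energies are sums over singular values, so the stress consists of equal negative weights on the horizontal edges. Thus $u$ is stationary. The same bending displacement lowers its energy when $L$ is large.

**Distortion.** Glue six congruent right isosceles triangles around their right-angled vertices. Map the center to $0$ and the $k$-th rim vertex to $t\exp(i\pi nk/3)$, with $n=1$ or $n=2$.

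In both cases every triangle has singular values $t\sqrt{3/2}$ and $t\sqrt{1/2}$. At the optimal $t$, both maps are stationary by symmetry. They have equal energy and distortion below $0.4$, and they are not congruent. So Theorem 1 needs some bound on the distortion.

## 6 Concluding remarks

On a regular disk mesh with a free boundary, stationarity and a per-triangle distortion bound certify global optimality. In the same regime, the conditioning of the Laplacian proxy is controlled by a Poincaré constant of the surface, and a co-rotated proxy removes that dependence.

The results have several limitations. The threshold is small, we have not computed it, and Algorithm 1 has not been implemented. The existence of a low-distortion stationary point is a hypothesis, and it may fail on strongly curved surfaces or under refinement near the tip of a cut. The initialization must also have low distortion, which a Tutte embedding usually does not. Conformal distortion energies and tetrahedral meshes are not covered.

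It would be useful to determine the best threshold, and whether the angle bound is needed.

## References

ANCONA, A. 1986. On strong barriers and an inequality of Hardy for domains in $\mathbb R^n$. *J. London Math. Soc. 34*.

CLAICI, S., BESSMELTSEV, M., SCHAEFER, S., AND SOLOMON, J. 2017. Isometry-aware preconditioning for mesh parameterization. *Computer Graphics Forum 36*, 5.

CONNELLY, R. 1982. Rigidity and energy. *Invent. Math. 66*.

FRIESECKE, G., JAMES, R. D., AND MÜLLER, S. 2002. A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity. *Comm. Pure Appl. Math. 55*.

HUANG, J., TONG, Y., ZHOU, K., BAO, H., AND DESBRUN, M. 2011. Interactive shape interpolation through controllable dynamic deformation. *IEEE TVCG 17*, 7.

HURRI-SYRJÄNEN, R. 1994. An improved Poincaré inequality. *Proc. Amer. Math. Soc. 120*.

JIANG, R., AND KAURANEN, A. 2017. Korn's inequality and John domains. *Calc. Var. PDE 56*. arXiv:1603.01047.

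JOHN, F. 1972. Uniqueness of non-linear elastic equilibrium for prescribed boundary displacements and sufficiently small strains. *Comm. Pure Appl. Math. 25*.

KOVALSKY, S. Z., GALUN, M., AND LIPMAN, Y. 2016. Accelerated quadratic proxy for geometric optimization. *ACM Trans. Graph. 35*, 4.

LIU, L., ZHANG, L., XU, Y., GOTSMAN, C., AND GORTLER, S. J. 2008. A local/global approach to mesh parameterization. *Computer Graphics Forum 27*, 5.

MAXWELL, J. C. 1864. On reciprocal figures and diagrams of forces. *Philos. Mag. 27*.

NESTEROV, Y. 2004. *Introductory Lectures on Convex Optimization*. Kluwer.

PARK, J.-H., SALGADO, A. J., AND WISE, S. M. 2021. Preconditioned accelerated gradient descent methods for locally Lipschitz smooth objectives with applications to the solution of nonlinear PDEs. *J. Sci. Comput. 89*. arXiv:2006.06732.

PENG, Y., DENG, B., ZHANG, J., GENG, F., QIN, W., AND LIU, L. 2018. Anderson acceleration for geometry optimization and physics simulation. *ACM Trans. Graph. 37*, 4.

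PINKALL, U., AND TERVOOREN, J. 2017. A Weierstrass representation for 2D elasticity. arXiv:1706.06387.

RABINOVICH, M., PORANNE, R., PANOZZO, D., AND SORKINE-HORNUNG, O. 2017. Scalable locally injective mappings. *ACM Trans. Graph. 36*, 2.

SMITH, J., AND SCHAEFER, S. 2015. Bijective parameterization with free boundaries. *ACM Trans. Graph. 34*, 4.

SPECTOR, D., AND SPECTOR, S. J. 2019. Uniqueness of equilibrium with sufficiently small strains in finite elasticity. *Arch. Ration. Mech. Anal. 233*. arXiv:1804.06971.

STEIN, O., LI, J., AND SOLOMON, J. 2022. A splitting scheme for flip-free distortion energies. *SIAM J. Imaging Sci. 15*. arXiv:2107.05200.

ZHANG, K. 1991. Energy minimizers in nonlinear elastostatics and the implicit function theorem. *Arch. Ration. Mech. Anal. 114*.

ZHU, Y., BRIDSON, R., AND KAUFMAN, D. M. 2018. Blended cured quasi-Newton for distortion optimization. *ACM Trans. Graph. 37*, 4.

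ZSUPPÁN, S. 2017. On connections between domain specific constants in some norm inequalities. arXiv:1712.04153.

## Appendix A Energies

**Assumptions.** ARAP is $W=\frac12\operatorname{dist}^2F$. For symmetric Dirichlet, set $W=\infty$ if $\det F\le0$. Otherwise, in terms of the singular values $\tau_1,\tau_2$, set

$$W(F)=\tfrac18\big(|F|^2+|F^{-1}|^2-4\big)=\tfrac18\sum_k(\tau_k-1)^2(1+\tau_k^{-1})^2 .$$

Both satisfy (W1) and (W2).

**Proof of (9).** The function $(K,F)\mapsto W(K^{1/2}F)/\det F$ is smooth for symmetric $K$ near $I$ and $F$ near $SO(2)$. For $F\in SO(2)$ it has a nondegenerate minimum, of value zero, at $K=I$.

For $F=du_T$, its value and its $K$-gradient $\sigma_T$ at $K=I$ are therefore $O(\delta)$. Its $K$-Hessian is bounded and uniformly positive on a fixed neighborhood of $I$. Taylor's theorem with $K=X^TX$ gives $\beta_T\asymp\operatorname{dist}^2X$ for $\operatorname{dist}X\le c_1$.

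For $\operatorname{dist}X\ge c_1$ we have $1+|X|\lesssim\operatorname{dist}X$. Hence

$$\operatorname{dist}(X\,du_T)\ge\operatorname{dist}X-\delta|X|\ge\tfrac12\operatorname{dist}X,$$

and so $W_T(X)\gtrsim\operatorname{dist}^2X$. The first two terms on the right of (9) are $O(\delta\operatorname{dist}^2X)$, which proves the lower bound. For ARAP, the upper bound on $\beta_T$ extends to this range by quadratic growth. □

## Appendix B Patches and classical estimates

We use the following published results.

- **Rigidity** [Friesecke et al. 2002]. For a disk $B$ and $v\in H^1(B;\mathbb R^2)$, some rotation $O$ satisfies $\|\nabla v-O\|_{L^2(B)}\le C\|\operatorname{dist}\nabla v\|_{L^2(B)}$, with $C$ absolute. Its linearization is Korn's inequality on $B$.
- **Hardy** [Ancona 1986]. For a bounded simply connected planar domain $U$ with boundary distance $d_U$, and $g\in H_0^1(U)$, we have $\|g/d_U\|\le4\|\nabla g\|$.
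- **Improved Poincaré** [Hurri-Syrjänen 1994]. On a bounded John domain $U$, $\min_t\|g-t\|\le C_U\|d_U\nabla g\|$, where $C_U$ depends only on the John constant. We apply this to single triangles and to pairs of adjacent triangles, for which $C_U\lesssim1$.
- **Beurling transform.** There is an isometry $\mathsf B$ of $L^2(\mathbb C)$ with $\partial_{\bar z}\mathsf Bq=\partial_zq$.
- **Acceleration** [Nesterov 2004, §2.2]. On a $\mu_0$-strongly convex, $L_0$-smooth function, $m$ accelerated steps with the parameters of Section 2 multiply the squared distance to the minimizer by at most $(1+L_0/\mu_0)(1-\sqrt{\mu_0/L_0})^m$.

*Proof of Lemma 1.* At interior vertices and barycenters, $h\lesssim d$. Since $h$ is Lipschitz, $h\lesssim r_j$ and $D\asymp r_j$ on an active $B_j$, and hence on $P_j$.

Let $T$ meet $B_j$. Contracting $T$ by a fixed factor about a point of $T\cap B_j$ shows that

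$$|T\cap2B_j|\gtrsim|T|.\tag{13}$$

Together with bounded valence and the bounded overlap of the $2B_j$, this gives $|P_j|\asymp r_j^2$ and the bounded multiplicity of the patches.

Choose $O_j$ by rigidity on $2B_j$. Since $\nabla v$ is constant on each triangle, (13) extends the estimate to all triangles meeting $B_j$. Gradients on adjacent triangles agree on their common edge, and a planar rotation is determined by its action on one vector. Hence

$$|\nabla v_+-\nabla v_-|\lesssim\operatorname{dist}\nabla v_++\operatorname{dist}\nabla v_- .$$

Chaining around vertices extends the estimate to $P_j$ and proves (4).

Next suppose that $\chi_j(x_T)\ne0$ and $\chi_k(x_{T'})\neq0$, where $T,T'$ are equal or adjacent. Then $|P_j\cap P_k|\gtrsim D(x_T)^2$. Indeed, if $h/D$ is small at $x_T$, then $B_j\cap B_k$ contains a disk of radius $\gtrsim D(x_T)$. Otherwise $T\subset P_j\cap P_k$ is itself large enough. It follows that

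$$|g_j-g_k|\lesssim o_j(g)+o_k(g).\tag{14}$$

Fix $k$ with $\chi_k(x_{T_+})\ne0$, and write

$$\Delta_e\mathcal Ag=\sum_j\big(\chi_j(x_{T_+})-\chi_j(x_{T_-})\big)(g_j-g_k).$$

The coefficients are $O(h_e/D_e)$, so (5) follows.

The first part of (6) follows from Jensen's inequality and bounded multiplicity. For the second, sum (4) with $v=u+tw$ and let $t\to0$. This gives $[\omega(\nabla w)]\lesssim\|\operatorname{sym}\nabla w\|$. Finally use $\Pi V=\operatorname{sym}V+(\omega(V)-\mathcal A\omega(V))J$. □

*Proof of Lemma 2.* Extend $\lambda$ by zero to the boundary edges. With the edges of $T$ oriented counterclockwise,

$$(\operatorname{curl}^*\lambda)_T=|T|^{-1}\sum_{e\subset\partial T}\lambda_e\otimes e .$$

The three edge vectors sum to zero, so the norm of this matrix is comparable to $h^{-1}\max_{e,e'\subset\partial T}|\lambda_e-\lambda_{e'}|$.

Let $g$ be piecewise affine, taking at each vertex the value of $\lambda$ on an incident edge. At boundary vertices choose a boundary edge, so that $g=0$ on $\partial\Omega$. On each triangle $T$, both $|\nabla g|$ and $|g-\lambda_e|/h$ for $e\subset\partial T$ are at most $C$ times the maximum of $|\operatorname{curl}^*\lambda|$ over the triangles touching $T$. The first claim follows from $|g|\le d\|\nabla g\|_\infty$.

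Under the additional hypothesis, $\Omega$ is uniformly bi-Lipschitz to a simply connected planar domain, in the intrinsic metrics. Hardy's inequality for $g$ gives the first bound in (8). The second follows from $\|\operatorname{curl}^+N\|=\sup_\lambda\langle\lambda,N\rangle/\|\operatorname{curl}^*\lambda\|$. □

## Appendix C Proofs

*Proof of Lemma 3.* Normalize so that $|s_e|\le1$.

**Lifting.** Add an outer face to $\Omega$ to obtain a sphere. Assign vectors $p$ to the faces, with $p=0$ on the outer face and $p_+-p_-=s_eJe$ across every edge. This is consistent, because equilibrium makes the jumps around each vertex sum to zero.

The jumps are normal to the edges. So $p=\nabla\Phi$ for a continuous piecewise affine $\Phi$ vanishing on $\partial\Omega$. Conversely, the gradient jumps of any such function define a self-stress, which depends linearly on the function.

The jumps of $p$ are $O(h)$. Apply the first part of Lemma 2 with $\lambda_e=p_+$ to get $|\nabla\Phi|\lesssim D$. Along a shortest path from $x$ to the boundary, $D\lesssim D(x)$. Hence $|\Phi|\lesssim D^2$.

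**Splitting.** Let $\Phi_j$ be the piecewise affine interpolant of $\chi_j\Phi$, and let $s^j$ be its self-stress. Then $s=\sum_js^j$. If $s_e^j\ne0$, then $e$ belongs to a triangle with a vertex in $\frac12B_j$. That triangle lies in $P_j$.

We claim that $|s_e^j|\lesssim1$. Fix a small constant $c_2$. If $h_e\ge c_2r_j$, the nodal values of $\Phi_j$ are $O(r_j^2)=O(h_e^2)$, and the claim follows.

Otherwise $e$ is interior and both adjacent triangles lie in $B_j$. On their union,

$$\Phi=l_1+O(h_e^2),\qquad\chi_j=l_2+O(h_e^2/r_j^2),$$

where $l_1,l_2$ are affine and

$$|l_1|\lesssim r_j^2,\qquad|\nabla l_1|\lesssim r_j,\qquad|l_2|\lesssim1,\qquad|\nabla l_2|\lesssim r_j^{-1}.$$

So $\chi_j\Phi$ is within $O(h_e^2)$ of an affine function there. The gradient of its interpolant jumps by $O(h_e)$ across $e$, which proves the claim.

**Summing.** Equilibrium of $s^j$ puts every linear image of the coordinate map $u$ in the kernel of the form $S_{s^j}$. Therefore

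$$|S_{s^j}(v)|=|S_{s^j}(v-O_ju)|\lesssim\int_{P_j}|\nabla v-O_j|^2 .$$

Sum over $j$, using (4) and bounded overlap. □

*Proof of Theorem 2.* Let $u_*$ define $\Omega$. By (11), $\nabla^2f(u_*)[w,w]\asymp\|\operatorname{sym}\nabla w\|^2$. Also $H[w,w]\asymp\|\nabla w\|^2$. Taking $w=u_*$ shows that the largest eigenvalue is $\asymp1$. The Rayleigh quotient modulo the rotation then gives

$$\kappa(Q)\asymp1+\sup_w\frac{\min_t\|\omega(\nabla w)-t\|^2}{\|\operatorname{sym}\nabla w\|^2}.\tag{15}$$

Bi-Lipschitz equivalence gives $\mathcal K(M)\asymp\mathcal K(\Omega)$.

**Upper bound.** Here we use all Whitney disks, active or not. Let $\bar\omega_j$ be the mean of $\omega=\omega(\nabla w)$ on $B_j$, and put $g=\sum_j\chi_j\bar\omega_j$. Then

$$g-\omega=\sum_j\chi_j(\bar\omega_j-\omega),\qquad\nabla g=\sum_j\nabla\chi_j\,(\bar\omega_j-\omega).$$

Korn's inequality on the disks gives $\|g-\omega\|+\|d\nabla g\|\lesssim\|\operatorname{sym}\nabla w\|$. Applying the definition of $\mathcal K$ to $g$ bounds (15).

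**Lower bound.** Let $\|d\nabla g\|=1$, and let $\bar g$ consist of the means of $g$ on the triangles. The improved Poincaré inequality on triangles gives $\|g-\bar g\|\lesssim1$.

On $U=T_+\cup T_-$ we have $d_U\lesssim\min\{h_e,d\}$, and so $D_ed_U\lesssim h_ed$. The improved Poincaré inequality on $U$ then gives

$$D_e^2|\Delta_e\bar g|^2\lesssim\int_Ud^2|\nabla g|^2 .$$

Since $\operatorname{curl}(\bar gJ)_e=(\Delta_e\bar g)Je$, estimate (8) provides a $w$ with $\|\nabla w-\bar gJ\|\lesssim1$. Thus $\|\operatorname{sym}\nabla w\|+\|\omega(\nabla w)-g\|\lesssim1$. By (15), $\min_t\|g-t\|^2\lesssim\kappa(Q)$. □

*Proof of Lemma 4.* Both $\hat W$ and the squared distance to a ball have Lipschitz gradients. By bounded multiplicity,

$$|(\mathcal G'(V)-\mathcal G'(\tilde V))[G]|\lesssim\|\Pi(V-\tilde V)\|\,\|\Pi G\|.\tag{16}$$

Together with (6), this proves smoothness.

The function $\mathcal G$ is $C^{1,1}$ on a finite-dimensional space, and each of its terms is twice differentiable off a null set. By mollification, it suffices to bound $\mathcal G''(V)[\nabla w,\nabla w]$ from below off that set.

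Write $\omega=\omega(\nabla w)$. The two complex parts of $\Pi\nabla w$ are $p=w_z-i\mathcal A\omega$ and $q=w_{\bar z}$. Put

$$\Lambda^2=\|\operatorname{Re}p\|^2+\|q\|^2=\tfrac12\|\operatorname{sym}\nabla w\|^2 .$$

By (6), $\|p\|\lesssim\Lambda$.

Half the second derivative of $\hat W$ is always at least $|q|^2-\frac13|p|^2$. Where $|\Pi V|\le\sqrt\eta$, it is at least $(\operatorname{Re}p)^2+|q|^2-C\sqrt\eta\,|p|^2$.

Call a patch *heavy* if $\|\Pi V\|_{L^2(P_j)}\ge2\eta|P_j|^{1/2}$. Half the second derivative of its penalty is then at least $\int_{P_j}(|p|^2+|q|^2)$. The other penalties are convex. Let $E$ be the union of the triangles that lie in no heavy patch and have $|\Pi V|>\sqrt\eta$. Combining these cases,

$$\tfrac12\mathcal G''(V)[\nabla w,\nabla w]\ge\tfrac13\|\operatorname{Re}p\|^2+\|q\|^2-\tfrac23\|p\|_{L^2(E)}^2-C\sqrt\eta\,\Lambda^2.\tag{17}$$

Chebyshev's inequality gives $|E\cap P_j|\le4\eta|P_j|$ for every $j$. If $T\subset E$ and $\chi_j(x_T)\neq0$, then $T$ has diameter $O(\sqrt\eta\,r_j)$. For small $\eta$ it therefore lies in $\frac34B_j$.

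Identify $\Omega$ with its planar image, and let $\psi=\mathsf B(q1_\Omega)$. Then $\|\psi\|\le\|q\|$, and $\phi=w_z-\psi$ is holomorphic. The mean value inequality gives

$$\sup_{\frac34B_j}|\phi-i\omega_j|^2\lesssim r_j^{-2}\int_{B_j}\big((\operatorname{Re}p)^2+|\omega-\omega_j|^2+|\psi|^2\big).$$

On each triangle, $p-\psi=\sum_j\chi_j(x_T)(\phi-i\omega_j)$. Jensen's inequality, the area bound on $E\cap P_j$ and (6) now give $\|p-\psi\|_{L^2(E)}^2\lesssim\eta\Lambda^2$.

Hence $\|p\|_{L^2(E)}\le\|q\|+C\sqrt\eta\,\Lambda$. The right side of (17) is thus at least $(\frac13-C\sqrt\eta)\Lambda^2$. Choose $\eta$ small. □

*Proof of Lemma 5.*

**A first rotation field.** We have $\operatorname{dist}\nabla u_*\lesssim\delta$. Let $a=\partial_zu_*$. By (4), $o_j(a)\lesssim\delta$ and $|a_j|=1+O(\delta)$. By (14) and (5),

$$|\mathcal Aa|=1+O(\delta),\qquad|\Delta_e\mathcal Aa|\lesssim\delta h_e/D_e .$$

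The small increments of $\arg\mathcal Aa$ around an interior vertex sum to a small multiple of $2\pi$, hence to zero. Since $\Omega$ is a disk, $\mathcal Aa$ has a single-valued argument $\theta^0$ with $|\Delta_e\theta^0|\lesssim\delta h_e/D_e$.

A piecewise affine function that takes its nodal values from $\theta^0$ on incident triangles is within $O(\delta)$ of $\theta^0$, and has gradient $O(\delta/D)$. Each $P_j$ has inner diameter $O(r_j)$. So $\theta^0$ oscillates by $O(\delta)$ on each patch, and $|\mathcal A\theta^0-\theta^0|\lesssim\delta$.

Write $\exp(-i\theta^0)a=1+\xi$. By Jensen's inequality,

$$\int_{P_j}|a-\mathcal Aa|^2\le\sum_k|P_k|\,o_k(a)^2,$$

where the sum runs over the patches sharing a triangle with $P_j$. These lie in a planar disk of radius $O(r_j)$, so their total area is $O(r_j^2)$. Thus $\xi$ has root mean square $O(\delta)$ on each patch.

**The exact rotation field.** For piecewise constant $t$, consider the continuous map

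$$t\mapsto\mathcal A\big(\theta^0+t+\operatorname{Im}(\exp(-it)(1+\xi))\big)-\theta^0 .$$

Its value has maximum norm at most $C_1\delta+\|t\|_\infty^3$. By Brouwer's theorem it has a fixed point with $\|t\|_\infty\le2C_1\delta$. Put

$$\theta^*=\theta^0+t,\qquad X^*=R_{-\theta^*}\nabla u_*,\qquad V^*=X^*-I+\theta^*J .$$

The fixed-point equation reads $\theta^*=\mathcal A\omega(V^*)$, so (2) holds.

On each patch, $X^*-I$ has root mean square $O(\delta)$ and $o_j(\omega(V^*))\lesssim\delta$. Then (5) gives the bound on $\Delta^*$. Define $Z^*$ as in item 1. By (3), $V^*-Z^*$ is a gradient $\nabla w^*$.

Since $|N_e(\Delta^*,X^*)|\lesssim\delta h_e^2/D_e$, estimate (8) bounds $Z^*$ as in item 3. The bound on $w^*$ follows from $\operatorname{sym}V^*=\operatorname{sym}(X^*-I)$.

**Multipliers.** Let $Y=W_T'(X^*)$. Since $\operatorname{dist}X^*\lesssim\delta$, we have $|Y|\lesssim\delta$ and $Y=\hat W'(X^*)+\Gamma(X^*)$.

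By stationarity, $R_{\theta^*}Y=W_T'(\nabla u_*)$ is orthogonal to all gradients. It therefore equals $\operatorname{curl}^*\lambda^0$ for some $\lambda^0$, and $|\lambda_e^0|\lesssim\delta D_e$ by Lemma 2. Set $\lambda_e^*=R_{-\theta_-^*}\lambda_e^0$.

Differentiate the identity

$$\big(\operatorname{curl}(X+\theta J)+N(\Delta\theta,X)\big)_e=R_{-\theta_-}\operatorname{curl}(R_\theta X)_e$$

at $(\theta^*,X^*)$, where both sides vanish, and pair the result with $\lambda^*$. This yields

$$\langle\lambda^*,\operatorname{curl}(G+\varphi J)+N'(\Delta^*,X^*)[\varphi,G]\rangle=\langle Y,G+\varphi JX^*\rangle=\langle Y,G\rangle .$$

The last equality is the rotation invariance of $W_T$. This proves (12). Taking $\varphi=0$ and using item 2 bounds $\operatorname{curl}^*\lambda^*$ as in item 3. □

*Proof of Lemma 6.* Consider the quantities formed in step 1. Define

$$x_e=|X_+-X_+^*|,\quad y_e=\frac{D_e}{h_e}|\bar\Delta_e-\Delta_e^*|,\quad z_e=\frac{|\bar\lambda_e-\lambda_e^*|}{D_e},\quad\nu_e=|X_+^*-I| .$$

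Write $\|x\|_h^2=\sum_eh_e^2x_e^2$. For small $\delta$, Lemma 5 places $\Delta^*$ and $\lambda^*$ inside the clipping sets, so clipping does not increase the errors. By (6), (7) and (8),

$$\|x\|_h+\|y\|_h+\|z\|_h\lesssim\varepsilon_k,\qquad\|\nu y\|_h\lesssim\delta\varepsilon_k.\tag{18}$$

**Step 2.** The difference $N_e(\bar\Delta,X)-N_e(\Delta^*,X^*)$ equals

$$(R_{\bar\Delta}-I)(X_+-X_+^*)e+(R_{\bar\Delta}-R_{\Delta^*})(X_+^*-I)e+\big(R_{\bar\Delta}-R_{\Delta^*}-(\bar\Delta-\Delta^*)J\big)e .$$

Its norm is $\lesssim(h_e^2/D_e)(\rho x_e+\nu_ey_e+\rho y_e)$. By (8) and (18), the new $Z$ satisfies $\|Z-Z^*\|\lesssim\rho\varepsilon_k$.

**The linear term.** Where $\operatorname{dist}X\le2\rho$, (W2) shows that $W_T-\hat W$ has gradient $O(\delta+\rho^2)$ and Hessian $O(\delta+\rho)$. Since $\delta=\rho^2$, the map $\Gamma_T$ is globally $O(\rho)$-Lipschitz.

Put $t_e=(D_e/h_e)|\Delta_e\varphi|$. Subtracting the edge terms of $\ell^*$ from those of $\ell$, one factor at a time, bounds their difference on $e$ by

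$$Ch_e^2\Big(\rho\,(x_e+y_e+z_e)(|G_+|+t_e)+z_e\nu_et_e\Big).$$

Therefore

$$|(\ell-\ell^*)(\varphi,G)|\lesssim\varepsilon_k\big(\rho\|G\|+\rho\|t\|_h+\|\nu t\|_h\big).\tag{19}$$

For $(\varphi,G)=(\mathcal A\omega(\nabla w),\Pi\nabla w)$, estimates (6) and (7) bound the right side by $C\rho\varepsilon_k\|\operatorname{sym}\nabla w\|$.

**Step 3.** For these variations $G+\varphi J=\nabla w$, so the right side of (12) vanishes. The penalties in $\mathcal G$ vanish near $V^*$, because $\delta$ is much smaller than $\eta$. Thus $w^*$ is stationary for the objective of step 3 with data $Z^*,\ell^*$.

Let $\hat w$ minimize the actual objective. By (16) and (19), the gradient of that objective at $w^*$ has dual norm $O(\rho\varepsilon_k)$. Lemma 4 gives $\|\operatorname{sym}\nabla(\hat w-w^*)\|\lesssim\rho\varepsilon_k$.

The starting point is within $O(\varepsilon_k)$ of $\hat w$. After $m\ge C\log(1/\rho)$ accelerated steps, the new $w$ is within $O(\rho\varepsilon_k)$ of $\hat w$, and hence of $w^*$.

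**Step 4.** Subtract (12) with $\varphi=0$ from the equation defining the new $\lambda$, and take $G=\operatorname{curl}^*(\lambda-\lambda^*)$. The Lipschitz bound on $\hat W'$, the bounds for steps 2 and 3, and (19) give $\|\operatorname{curl}^*(\lambda-\lambda^*)\|\lesssim\rho\varepsilon_k$. Altogether, $\varepsilon_{k+1}\lesssim\rho\varepsilon_k$.

**Output.** Let $\varphi=\theta-\theta^*$ after $k$ rounds. Then

$$\|R_\theta X-R_\varphi\nabla u_*\|=\|X-X^*\|\lesssim\varepsilon_k .$$

Also $|\operatorname{curl}(R_\varphi\nabla u_*)_e|\lesssim h_e|\Delta_e\varphi|$. By (8) and (7), $R_\varphi\nabla u_*$ is within $O(\varepsilon_k)$ of a gradient. Since $\nabla u_k$ is the orthogonal projection of $R_\theta X$ onto the gradients, $\|\nabla u_k-R_\varphi\nabla u_*\|\lesssim\varepsilon_k$. This gives $\mathcal E(u_k,u_*)\lesssim\varepsilon_k^2$. □
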